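# Binary-Mixup Beyond the Rank Bound: Tight Capacity and Label Complexity for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-agnostic contrastive learning (Verma et al., 2021) creates positive examples with Linear-, Geometric- and Binary-Mixup. Its theory covers only the first, and gives a generalization bound for linear classifiers in terms of the rank of the data. We determine how far the other two can improve on the rank.

Binary-Mixup keeps each of $d$ features with probability $\rho\in(1/2,1)$ and copies the rest from another sample. Our main result is a lower bound with no assumption on norms or moments. For every dataset of $N$ points with $(1-\rho)^{-2}\lesssim N\lesssim(2\rho-1)^2d$, and almost every binary labeling, each linear classifier errs on at least a fraction
$$\exp\Big(-O\Big(\tfrac{(2\rho-1)^2d}{(1-\rho)N}\Big)\Big)$$
of the mixed examples. A construction matches the exponent up to a constant factor.

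Consequently, for linear labels that Binary-Mixup changes with probability at most $\delta$, the rank $r$ is replaced by $\min\{r,d_*\}$, where $d_*=d\min\{1,\frac{(2\rho-1)^2}{(1-\rho)\log(1/\delta)}\}$. The minimax number of labels for error $\varepsilon$ is $\Theta(\min\{r,d_*\}/\varepsilon)$ when $\delta\lesssim\varepsilon^4$, $r\ge2$ and $d_*\gtrsim(1-\rho)^{-2}$. Under Linear- and Geometric-Mixup it remains $\Theta(r/\varepsilon)$, even if they never change a label.

## 1. Introduction

Self-supervised learning is useful when it lowers the number of labels that a later task needs. Contrastive methods pursue this by making a model invariant to noise that is believed to preserve the labels. The value of a given noise therefore depends on how strongly this invariance restricts the model.

For domains without natural augmentations, Verma et al. (2021) proposed DACL, which draws the noise from the data by linear interpolation. Through a second-order expansion, they related this noise to the constraint $w^\top\Sigma w\le b$ on a linear classifier, where $\Sigma=\mathbb E[xx^\top]$. They then bounded the generalization gap from $n$ labels by a term of order $\sqrt{b\,\mathrm{rank}(\Sigma)/n}$. Their experiments improved when they added Geometric-Mixup and Binary-Mixup, a combination called DACL+. They left the analysis of these two noises open.

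Can these noises take a linear classifier below the rank, and by how much? A second-order expansion does not settle this for general data. Features may be sparse, heavy-tailed and on unrelated scales, and a prediction can be very stable while its score has large variance. We work directly with the probability that the noise changes the prediction.

Our contributions, all for binary classification and $1/2<\rho<1$, are the following.

- We prove a lower bound on the Binary-Mixup error of linear classifiers that holds on every dataset, for almost all labelings. A version holds for mixing in the hidden layer of a trained two-layer ReLU network (Theorem 1).
- We construct datasets that match the linear bound up to a constant in the exponent, for $(1-\rho)^{-2}\lesssim N\lesssim(2\rho-1)^2d$ (Theorem 2).
- For linear classifiers that Binary-Mixup flips with small probability $\delta$ on both the population and the training inputs, we bound the generalization gap by order $\sqrt{\min\{r,d_*\}/n}+\delta^{1/8}$, plus a confidence term (Theorem 3).
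- For noiseless linear labels, with $\delta\lesssim\varepsilon^4$ and $d_*\gtrsim(1-\rho)^{-2}$, we find the minimax label complexity up to constants. Unlimited unlabeled data cannot improve it, and neither can adding the other two noises (Theorem 4).

## 2. Invariance to Mixup-Noise: Problem Definition

Let $x\in\mathbb R^d$ be an anchor and $\tilde x$ its partner. The three noises of DACL+ produce the views
$$\lambda x+(1-\lambda)\tilde x,\qquad x^{\lambda}\odot\tilde x^{1-\lambda},\qquad x\odot m+\tilde x\odot(1-m).$$
In Linear- and Geometric-Mixup, $\lambda\in[\alpha,1]$ for a fixed $\alpha\in(1/2,1)$, and Geometric-Mixup is applied to positive data. In Binary-Mixup, the entries of $m$ are independent Bernoulli$(\rho)$ variables with $\rho\in(1/2,1)$. We write
$$p=1-\rho,\qquad \theta=2\rho-1 .$$

A linear classifier is $\operatorname{sgn}f$, where $f(x)=w^\top x+w_0$ and $\operatorname{sgn}0=1$. For $y\in\{\pm1\}$, let
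$$e_f(x,\tilde x;y)=\Pr_m\big[\operatorname{sgn}f(x\odot m+\tilde x\odot(1-m))\ne y\big].$$
On points $x_1,\dots,x_N$, not necessarily distinct, with labels $y\in\{\pm1\}^N$, the *Binary-Mixup error* is
$$\widehat E(f;y)=\frac1{N(N-1)}\sum_{i\ne j}e_f(x_i,x_j;y_i).$$
This is the 0–1 version of the classification loss at perturbed samples studied by Verma et al. Its label-free counterpart is the *flip probability*
$$\Delta_P(f)=\mathbb E_{x,\tilde x\sim P}\ e_f(x,\tilde x;\operatorname{sgn}f(x)),$$
with $x,\tilde x$ independent. The two views in a positive pair receive different predictions with probability at most $2\Delta_P(f)$.

We say that $P$ has rank at most $r$ if it is supported on a linear subspace of dimension $r$. When $\Sigma$ exists, this means $\mathrm{rank}(\Sigma)\le r$. The letters $c,C$ denote positive universal constants that may change between statements.

## 3. Dimension Reduction with Binary-Mixup

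Our results are stated in terms of
$$d_*=d_*(\delta)=d\cdot\min\Big\{1,\ \frac{\theta^2}{p\log(1/\delta)}\Big\}.\tag{1}$$
This section explains informally why this quantity appears.

Take a positive point $x$ and a negative point $\tilde x$. The vector $a=w\odot(x-\tilde x)$ lists the contribution of each feature to their difference in score. If Binary-Mixup rarely confuses the two points, the positive contributions must be spread over many features. Otherwise a slightly unlucky mask would transfer most of them to the partner. One may then hope to tell which point is positive from a random set $S$ of about $d_*$ features. Only the weights in $S$ would matter, and so few weights cannot encode many labelings.

The obstacle is that the negative contributions need not be spread out, so $\sum_{k\in S}a_k$ can have the wrong sign (Appendix A). We use instead
$$\Psi_S(a)=\sum_{k\in S}a_k+A\big(\|a_S^-\|_2-\|a_S^+\|_2\big),\qquad A=225,\tag{2}$$
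where $a^\pm=\max(\pm a,0)$ coordinatewise. The term $\|a_S^-\|_2$ compensates for fluctuations of the negative part. Subtracting $\|a_S^+\|_2$ makes $\Psi_S$ odd, so it can be computed without knowing the labels. This subtraction costs little when the sampling rate of $S$ is itself chosen at random. Finally, the sign of $\Psi_S$ is determined by a bounded number of low-degree polynomials in $w_S$. We can therefore count sign patterns without bounding any norm.

### 3.1. Mixing in the Hidden States

Verma et al. also mix hidden representations. For inputs in $\mathbb R^D$, let $h(x)=(\max\{0,v_k^\top x\})_{k=1}^d$. In the *hidden-layer model*, Binary-Mixup and $f$ act on $h(x_1),\dots,h(x_N)$. Both $f$ and the vectors $v_k$ may depend on the labels.

## 4. Theoretical Analysis

We first state the lower bound and the example that matches it, and then derive the consequences for learning. Proofs are in Appendix B.

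**Theorem 1 (lower bound).** *There are universal constants $\delta_0,c,C_0>0$ such that the following holds for all $\rho\in(1/2,1)$ and $0<\delta\le\delta_0$.*

*(i) Let $x_1,\dots,x_N\in\mathbb R^d$ be arbitrary, with $N\ge C_0(1+d_*)$. For all but an $e^{-cN}$ fraction of the labelings $y$, every linear classifier has $\widehat E(f;y)>\delta$.*

*(ii) In the hidden-layer model, for arbitrary points in $\mathbb R^D$, the same conclusion holds over all choices of both layers if $N\ge C_0D(1+d_*)\log(2+d_*)$.*

No choice of features, however they are scaled or correlated, escapes part (i). The next theorem shows that it is sharp, and that the other two noises obey no comparable bound.

**Theorem 2 (examples).** *Fix $\alpha,\rho\in(1/2,1)$.*

*(i) If $p^{-2}\le N\le d/64$, there are $x_1,\dots,x_N\in(0,\infty)^d$ with the following property. For each labeling $y$, some linear classifier has $f(x_i)=y_i$ and*
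$$e_f(x_i,x_j;y_i)\le\exp\Big(-\frac{\theta^2d}{134\,pN}\Big)\quad\text{for all }i,j .$$
*This classifier also gives the anchor's label to every Linear- and Geometric-Mixup view.*

*(ii) For each $r\le d$, there are $r$ points in $(0,\infty)^d$ on which every labeling is realized by a linear classifier that gives the anchor's label to every Linear- and Geometric-Mixup view.*

Applying Theorem 1 with $\log(1/\delta)=2C_0\theta^2d/(pN)$ and comparing with Theorem 2 identifies the exponent.

**Corollary 1.** *For $Cp^{-2}\le N\le c\,\theta^2d$,*
$$\inf_{x_1,\dots,x_N}\ \max_{y}\ \inf_f\ \widehat E(f;y)=\exp\Big(-\Theta\Big(\frac{\theta^2d}{pN}\Big)\Big).$$

A model that cannot fit arbitrary labels must generalize. The following is the Binary-Mixup counterpart of the rank bound. Its condition on $f$ involves no labels, and the labels may be arbitrarily noisy.

**Theorem 3 (generalization).** *Let $(x_i,y_i)_{i=1}^n$ be i.i.d. from any distribution whose marginal $P$ has rank at most $r$. Let $P_n$ be the empirical distribution of the inputs, and let $Q=(P+P_n)/2$. Fix $0<\delta\le\delta_0^2$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every linear classifier with $\Delta_Q(f)\le\delta$ satisfies*
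$$\Pr[\operatorname{sgn}f(x)\ne y]-\frac1n\sum_{i=1}^n\mathbb 1[\operatorname{sgn}f(x_i)\ne y_i]\le C\sqrt{\frac{\min\{r,d_*\}+\log(2/\beta)}{n}}+C\delta^{1/8}.$$

It remains to ask whether some pretraining method could do better. A *task* is a pair $(P,f)$, with labels $\operatorname{sgn}f(x)$. The *label complexity* of a family of tasks is the least $n$ for which some learner, given $n$ i.i.d. labeled examples, has expected error at most $\varepsilon$ on every task in the family.

**Theorem 4 (label complexity).** *Let $2\le r\le d$ and $0<\varepsilon\le1/8$, and consider tasks of rank at most $r$.*

*(i) (Binary-Mixup) Suppose $0<\delta\le c\varepsilon^4$ and $d_*\ge Cp^{-2}$. The tasks with $\Delta_P(f)\le\delta$ have label complexity*
$$\Theta\big(\min\{r,d_*\}/\varepsilon\big).$$
*The order is unchanged if we also require that Linear- and Geometric-Mixup never change a label.*

*(ii) (Linear- and Geometric-Mixup) The tasks whose labels are never changed by these two noises have label complexity $\Theta(r/\varepsilon)$.*

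*The upper bounds use no unlabeled data. The lower bounds hold even for learners that know $P$. The constants do not depend on $\rho$ or $\alpha$.*

For illustration, fix $\varepsilon$ and take $r=d$. With $\rho=0.9$ and $\delta=1/d$, the label complexity has order $d/\log d$. With $\rho=\frac12+d^{-1/4}$ and a small constant $\delta$, it has order $\sqrt d$. Linear-Mixup with $\alpha=\frac12+d^{-1/4}$ still leaves order $d$.

These statements compare how strongly each invariance restricts a classifier. Whether the labels of a given dataset survive Binary-Mixup is a separate, empirical question.

## 5. Related Work

**Mixup theory:** Mixup is due to Zhang et al. (2018), and Verma et al. took the binary variant from Beckham et al. (2019). The closest generalization results are the Rademacher bounds of Zhang et al. (2021) and Verma et al. (2021), and the extension to masking by Park et al. (2022). They concern classes defined by a quadratic regularizer, and their advantage comes from low intrinsic dimension. Oh and Yun (2023) analyze exact Mixup and masking losses for Gaussian classes. Chidambaram et al. (2022) study how Mixup's minimizers depend on the data. Theorem 1 concerns the exact error on an arbitrary dataset, and the resulting gain persists at full rank.

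**Feature noise:** Wager et al. (2013) interpret dropout as an adaptive quadratic penalty, and Helmbold and Long (2015) show how it differs from norm penalties. The dropout bounds of McAllester (2013) and Arora et al. (2021) involve weight norms or data moments. Wager et al. (2014) exploit the rarity of errors under dropout, as we do, but assume a Poisson topic model. Tight margin bounds in terms of the covariance spectrum are due to Sabato et al. (2013). We know of no earlier bound giving the reduction (1) without assumptions of these kinds.

**Contrastive and semi-supervised learning:** Label preservation under augmentation is a standard assumption (HaoChen et al., 2021), and Saunshi et al. (2022) show that guarantees must also account for the function class. Theorem 3 is a compatibility bound in the spirit of Balcan and Blum (2010). Its new content is the size of the compatible class.

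**Proof techniques:** Counting realizable labelings goes back to Cover (1965). Compressing a stable classifier by random sampling appears in Schapire et al. (1998) and Arora et al. (2018). The statistic (2) is a difference of two lower confidence bounds of empirical Bernstein type (Maurer and Pontil, 2009). Our example uses a standard version of Kashin's (1977) embedding. The learner in Theorem 4 is the one-inclusion predictor of Haussler et al. (1994), applied to a sample-dependent class as in Alon et al. (2021).

## 6. Discussion and Future Work

For linear classifiers, only one of the three noises in DACL+ lowers the worst-case label complexity below the rank. In the range of Theorem 4, equation (1) gives the exact order of the gain.

The results have several limits. The constants in Theorem 1 are far too large for numerical use. The learner in Theorem 4 is not computationally efficient, and we do not show that minimizing InfoNCE finds a classifier with small flip probability. We do not claim that the hidden-layer bound is tight. Natural next cases are multi-class labels and masks that draw on several partners.

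# Appendix

## A. Additional Discussion on the Analysis

The following two examples motivate the proof but are not used in it. In both, $f(x)=-f(\tilde x)=1/2$, so $\sum_ka_k=1$. A flip requires the swapped entries of $a$ to sum to at least $1/2$.

**On second-order expansions.** Let $p=0.1$ and $a_1=1/4$, and spread the remaining $3/4$ evenly. A flip requires swapping a third of the remaining features, which has probability $e^{-\Omega(d)}$. Yet the variance of the score is at least $p\rho/16$ for every $d$. The variance does not detect this stability.

**On the correction in (2).** Let $p\le1/8$ and $B=1/(8p)$. Spread positive mass $1+B$ over very many features. A flip requires swapping at least a $2p$ fraction of them, so its probability can be made arbitrarily small. Now put the negative mass $-B$ on about $B/\gamma$ equal entries. If $S$ is sampled at rate $\gamma\le1/2$, then $\sum_Sa_k$ has mean $\gamma$ and standard deviation of order $\gamma\sqrt B$. For small $p$, the fluctuation overwhelms the mean.

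## B. Proofs

Besides standard concentration, symmetrization and contraction inequalities, we use three published facts.

- **(F1)** If $M\ge k$, then $M$ real polynomials of degree at most $g$ in $k$ variables take at most $(8egM/k)^k$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).
- **(F2)** If $H\subseteq\{0,1\}^n$ has VC dimension at most $V$, and the $\sigma_i$ are independent uniform signs, then $\mathbb E\sup_{h\in H}\frac1n\sum_i\sigma_ih_i\le C\sqrt{V/n}$ (Vershynin, 2018, Section 8.3).
- **(F3)** If $H\subseteq\{\pm1\}^{n+1}$ has VC dimension at most $V$, there is a rule for predicting each coordinate from the others that errs on at most $V$ coordinates of any $h\in H$ (Haussler et al., 1994).

### B.1. Proof of Theorem 1

Put
$$L=\log(1/\delta),\qquad \kappa=\frac{4\theta^2}{p\rho L}.$$
We start with a standard fourth-moment estimate.

**Lemma 1.** *Let $X=\sum_ka_kb_k$, where the $b_k$ are independent Bernoulli variables with parameters in $[p,\rho]$. Then $\Pr[X\ge\mathbb EX]\ge p\rho/4$.*

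*Proof.* Let $Y=X-\mathbb EX$ and $\sigma^2=\mathbb EY^2$. We may assume $\sigma>0$. Each $b_k$ has variance $v_k\ge p\rho$, and its fourth central moment is at most $v_k\le v_k^2/(p\rho)$. Since $1/(p\rho)\ge3$, we get $\mathbb EY^4\le\sigma^4/(p\rho)$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma\sqrt{p\rho}$. Finally, $\frac12\mathbb E|Y|=\mathbb EY^+\le\sigma\sqrt{\Pr[Y>0]}$. ∎

The next lemma shows that stability spreads out the positive contributions.

**Lemma 2.** *Assume $\delta^{1/4}<(p\rho/4)^2$. Let $T=\sum_ka_k$ and $X=\sum_ka_kb_k$, with $b_k$ independent Bernoulli$(p)$. If $\Pr[X\ge T/2]\le\sqrt\delta$, then $T>0$. Moreover, after rescaling $a$ so that $T=1$,*
$$\sum_k\min\{a_k^+,\ (a_k^+)^2/\kappa\}\le\tfrac23.\tag{3}$$

*Proof.* If $T\le0$, then $\mathbb EX=pT\ge T/2$, and Lemma 1 contradicts the hypothesis. So we may take $T=1$.

Suppose (3) fails. Then for some $t\in(0,1)$, the vector $\xi_k=t\min\{1,a_k^+/\kappa\}$ satisfies $\sum_ka_k\xi_k=2/3$. Since $\xi_k^2\le a_k\xi_k/\kappa$, we have $\|\xi\|_2^2\le1/\kappa$.

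Change the parameter of $b_k$ to $q_k=p+\theta\xi_k\in[p,\rho]$. The mean of $X$ becomes $p+2\theta/3>1/2$. By Lemma 1, the event $X\ge1/2$ now has probability at least $p\rho/4$. Under the original law, the likelihood ratio has second moment
$$\prod_k\Big(1+\frac{(q_k-p)^2}{p\rho}\Big)\le\exp\Big(\frac{\theta^2}{p\rho\kappa}\Big)=\delta^{-1/4}.$$
Cauchy–Schwarz gives $(p\rho/4)^2\le\sqrt\delta\cdot\delta^{-1/4}=\delta^{1/4}$, a contradiction. ∎

For the negative contributions we need a bound that assumes nothing about the vector. A set has *rate* $\gamma$ if it contains each coordinate independently with probability $\gamma$.

**Lemma 3.** *Let $u$ have nonnegative entries, and let $S$ have rate $\gamma\in(0,1]$. With probability at least $0.96$,*
$$\sum_{k\in S}u_k\le\gamma\sum_ku_k+225\,\|u_S\|_2 .$$

*Proof.* Pad $u$ with zeros if needed. Call its $\lceil5/\gamma\rceil$ largest entries the head and the others the tail. Let $v$ be the smallest head entry, and let $W=\gamma\sum_{\rm tail}u_k^2$.

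The number of sampled head entries has mean at most $6$. It exceeds $600$ with probability at most $0.01$, and it is zero with probability at most $e^{-5}<0.01$. Outside these events, $\|u_S\|_2\ge v$ and the sampled head sums to at most $25\|u_S\|_2$.

By Chebyshev's inequality, the sampled tail sums to at most $\gamma\sum_ku_k+10\sqrt W$, except with probability $0.01$. It remains to show that $\sqrt W\le20\|u_S\|_2$.

If $W\le400v^2$, this follows from $\|u_S\|_2\ge v$. Otherwise, the sum of squares of the sampled tail has mean $W$ and variance at most $v^2W$. It is therefore at least $W/2$, except with probability $4v^2/W\le0.01$. ∎

We can now show that (2) recovers the sign.

**Lemma 4.** *There is a universal integer $J\ge3$ with the following property. Suppose $4^J\kappa\le1$, $\sum_ka_k=1$, and (3) holds. Draw $\gamma$ uniformly from $\{2^j\kappa:J<j\le2J\}$, and then draw $S$ at rate $\gamma$. Then $\Pr[\Psi_S(a)>0]\ge0.9$.*

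*Proof.* Call a positive entry large if it exceeds $\kappa$, and small otherwise. By (3), the large entries sum to at most $2/3$, and the squares of the small entries sum to at most $\kappa$.

Given $\gamma$, the sum of the sampled small entries has mean at least $\gamma(\sum_ka_k^+-2/3)$ and variance at most $\gamma\kappa$. Hence
$$\sum_{k\in S}a_k^+\ge\gamma\sum_ka_k^+-\frac{5\gamma}6,$$
except with probability $36\kappa/\gamma\le36\cdot2^{-J}$. Apply Lemma 3 to $a^-$. Except with total probability $0.04+36\cdot2^{-J}$, we obtain
$$\Psi_S(a)\ge\frac\gamma6-A\|a_S^+\|_2 .\tag{4}$$

To control the last term, note that
$$\mathbb E\min\Big\{1,\frac{\|a_S^+\|_2^2}{\gamma^2}\Big\}\le\mathbb E_\gamma\sum_{k:\,a_k>0}a_k\min\Big\{\frac\gamma{a_k},\frac{a_k}\gamma\Big\}.$$
The small entries contribute at most $\mathbb E[\kappa/\gamma]\le2^{-J}$. For any $z>0$, the sum of $\min\{\gamma/z,z/\gamma\}$ over a dyadic sequence of values $\gamma$ is at most $4$. So the large entries contribute at most $\frac23\cdot\frac4J\le\frac3J$. Markov's inequality gives
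$$\Pr\big[A\|a_S^+\|_2\ge\gamma/6\big]\le36A^2\big(2^{-J}+3/J\big).$$
Together with (4), this proves the lemma for large enough $J$. ∎

The last ingredient counts the patterns that (2) can produce. Below, $\operatorname{sign}$ takes values in $\{-1,0,1\}$.

**Lemma 5.** *Fix at most $N/2$ pairs $(i,j)$, an integer $s\ge1$, and a set $S$ with $|S|\le s$. If $N\ge s$, the vector*
$$\big(\operatorname{sign}\Psi_S(w\odot(x_i-x_j))\big)_{(i,j)}$$
*takes at most $(CN/s)^s$ values as $w$ varies. In the hidden-layer model, with $h(x_i)$ in place of $x_i$ and $N\ge2sD$, it takes at most $(CN/D)^{4sD}$ values as both layers vary.*

*Proof.* Fix one of the at most $2^s$ closed orthants for $w_S$. On this orthant, for each pair, $t=\sum_Sa_k$ is linear in $w_S$ and $R_\pm=\|a_S^\pm\|_2^2$ are quadratic polynomials in $w_S$.

The sets where $t+A\sqrt{R_-}-A\sqrt{R_+}$ is positive, zero or negative are fixed semialgebraic subsets of $\mathbb R^3$. So the sign of $\Psi_S$ is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in $w_S$. Now apply (F1), adding dummy variables and polynomials if needed.

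In the hidden-layer model, the units in $S$ have at most $k=s(D+1)\le2sD$ parameters. First fix the signs of $w_l$, $v_l^\top x_i$ and $v_l^\top(x_i-x_j)$, for all $l\in S$, all points and all chosen pairs. These are at most $3sN$ linear forms, so (F1) allows at most $(CN/D)^k$ choices. For each choice, $t$ and $R_\pm$ are polynomials of degree at most $4$ in the parameters. A second application of (F1) contributes a factor $(CN/k)^k$. ∎

*Proof of Theorem 1.* Take $\delta_0<(3/64)^8$. Call a labeling *fitted* if some classifier has $\widehat E(f;y)\le\delta$. We treat both parts together. In part (ii), read $h(x_i)$ for $x_i$, and let all suprema also range over the first layer.

**Case 1: $4^J\kappa\le1$.** We first check the assumption of Lemma 2. If $p\ge1/4$, then $p\rho/4\ge3/64$, and the choice of $\delta_0$ suffices. If $p<1/4$, then $\kappa>1/(pL)$, so $L>4^J/p$. In that case
$$\delta^{1/4}=e^{-L/4}\le32/L^2<(p/8)^2\le(p\rho/4)^2 .$$

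Let $\omega$ consist of a uniformly random collection of $M=\lfloor N/2\rfloor$ disjoint ordered pairs of indices, together with an independent $(\gamma,S)$ drawn as in Lemma 4. The law of $\omega$ does not depend on the labels. Define
$$G_\omega(y)=\sup_w\frac1M\sum_{(i,j)}\frac{y_i-y_j}{2}\operatorname{sign}\Psi_S\big(w\odot(x_i-x_j)\big).$$

*Fitted labelings make $G_\omega$ large.* Call $y$ balanced if each class has at least $0.3N$ points. At least a $0.42$ fraction of the ordered pairs then have opposite labels. Suppose $y$ is balanced and fitted by $f$. Call a pair good if
$$e_f(x_i,x_j;y_i)+e_f(x_j,x_i;y_j)\le\sqrt\delta .$$
By Markov's inequality, all but a $2\sqrt\delta$ fraction of the pairs are good.

Consider a good pair with $y_i=1$ and $y_j=-1$. Put $a=w\odot(x_i-x_j)$, so that $T=f(x_i)-f(x_j)$. Let $X$ be the sum of $a$ over the swapped coordinates. With the same mask, the views anchored at $x_i$ and $x_j$ have scores $f(x_i)-X$ and $f(x_j)+X$. If both views are classified correctly, then $X<T/2$. Hence $\Pr[X\ge T/2]\le\sqrt\delta$.

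Since $\Psi_S$ is positively homogeneous, Lemmas 2 and 4 give $\Psi_S(a)>0$ with probability at least $0.9$. Since $\Psi_S$ is odd, every good pair with opposite labels, in either order, contributes at least $0.8$ in expectation. Other pairs with opposite labels contribute at least $-1$, and pairs with equal labels contribute $0$. Thus
$$\mathbb E_\omega G_\omega(y)\ge0.8\cdot0.42-1.8\cdot2\sqrt\delta\ge0.3 .$$
As $G_\omega\le1$, it follows that $\Pr_\omega[G_\omega(y)\ge0.1]\ge0.2$.

Let $s=\lceil10\cdot4^J\kappa d\rceil$. We have $s\le C(1+d_*)$, because $4^J\kappa\le1$ and $\kappa\le8\theta^2/(pL)$. Markov's inequality gives $\Pr[|S|>s]\le0.1$. So every balanced fitted labeling satisfies
$$\Pr_\omega\big[G_\omega(y)\ge0.1,\ |S|\le s\big]\ge0.1.\tag{5}$$

*Random labelings make $G_\omega$ small.* Fix $\omega$ with $|S|\le s$, and let $y$ be uniform. The variables $(y_i-y_j)/2$ are independent, centered and bounded by $1$. By Hoeffding's inequality,
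$$\Pr_y[G_\omega(y)\ge0.1]\le\Pi\,e^{-M/200},\tag{6}$$
where $\Pi$ is the relevant bound from Lemma 5. If $C_0$ is large enough, the assumption on $N$ gives $\Pi\le e^{N/1000}$ in both parts.

Average (5) over $y$ and (6) over $\omega$, and use $M\ge N/3$. The fraction of labelings that are balanced and fitted is at most $10e^{N/1000-N/600}$. The fraction that are unbalanced is at most $2e^{-0.08N}$. For large $C_0$, the sum is at most $e^{-cN}$.

**Case 2: $4^J\kappa>1$.** Now $d_*\ge cd$. Let $\omega$ assign to each $i$ an independent random partner $j\ne i$ and a mask. These define a view $x_i^+$. Set
$$G_\omega(y)=\sup_f\frac1N\sum_iy_i\operatorname{sgn}f(x_i^+).$$
A fitted labeling has $\mathbb E_\omega G_\omega(y)\ge1-2\delta$, so $\Pr_\omega[G_\omega(y)\ge0.1]\ge0.1$.

Put $s=d+1$. For fixed $\omega$, (F1) allows at most $(CN/s)^s$ patterns of predictions in part (i). In part (ii), first fix the activation signs as in Lemma 5. Each score is then quadratic in the parameters, which gives at most $(CN/D)^{4sD}$ patterns in total. Both counts are at most $e^{N/1000}$. Hoeffding's inequality and the same averaging finish the proof. ∎

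### B.2. Proof of Theorem 2

(i) Let $Z$ be an $N\times d$ matrix of independent uniform signs. For a column $\zeta$ and a unit vector $u\in\mathbb R^N$, we have $\mathbb E(u^\top\zeta)^4\le3$. Hence $\mathbb E|u^\top\zeta|\ge1/\sqrt3$. Symmetrization and contraction give
$$\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|u^\top\zeta|-\frac1d\|Z^\top u\|_1\Big)\le2\sqrt{N/d}\le\frac14 .$$
So we can fix $Z$ with $\|Z^\top u\|_1\ge\frac d4\|u\|_2$ for all $u$.

The convex set $\{Zw:\|w\|_\infty\le1\}$ has support function $\|Z^\top u\|_1$. It therefore contains the Euclidean ball of radius $d/4$. Thus each $y\in\{\pm1\}^N$ has a vector $w$ with
$$Zw=y,\qquad\|w\|_\infty\le4\sqrt N/d .$$
Let $z_i$ be the rows of $Z$. For a small $\eta\in(0,1/2)$, set $x_i=\mathbf 1+\eta z_i$ and $f(x)=w^\top(x-\mathbf 1)/\eta$. Then $f(x_i)=y_i$.

For a Binary-Mixup view $x^+$ with anchor $x_i$ and partner $x_j$, the variable $y_if(x^+)$ has mean $\rho+py_iy_j\ge\theta$. Its deviation from the mean is a sum of independent centered terms, each bounded by $8\sqrt N/d$, with total variance at most $64pN/d$. Bernstein's inequality gives
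$$\Pr[y_if(x^+)\le0]\le\exp\Big(-\frac{\theta^2d}{128pN+\frac{16}3\theta\sqrt N}\Big).$$
Since $N\ge p^{-2}$, we have $\theta\sqrt N\le pN$, and the stated bound follows.

A Linear-Mixup view has $y_if(x^+)=\lambda+(1-\lambda)y_iy_j\ge2\alpha-1$. The Geometric-Mixup view with the same $\lambda$ differs from it by $O(\eta^2)$ in each coordinate, uniformly in $\lambda$. The two scores differ by $O(\eta\|w\|_1)=O(\eta\sqrt N)$. For small enough $\eta$, chosen independently of $y$, this is less than $2\alpha-1$.

(ii) Use the same construction with $z_1,\dots,z_r$ the first $r$ standard basis vectors and $w=\sum_iy_iz_i$. The previous paragraph applies with $\|w\|_1=r$. ∎

### B.3. Proof of Theorem 3

For a finite sequence of points, define the total flip mass
$$F(f)=\sum_{i\ne j}e_f(x_i,x_j;\operatorname{sgn}f(x_i)).$$

**Lemma 6.** *Let $0<\delta'\le\delta_0$, and let $V\ge\max\{2,C_0(1+d_*(\delta'))\}$ be an integer. For any finite sequence of points, the class*
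$$H=\big\{(\operatorname{sgn}f(x_i))_i:\ F(f)\le\delta'V(V-1)\big\}$$
*has VC dimension less than $V$.*

*Proof.* Suppose $V$ indices were shattered. All terms of $F$ are nonnegative, so every labeling of these $V$ points would have a classifier with $\widehat E\le\delta'$ on them. This contradicts Theorem 1(i). ∎

*Proof of Theorem 3.* Let $t\ge2/\sqrt n$. Let $\mathcal B$ be the event that some $f$ with $\Delta_Q(f)\le\delta$ has generalization gap greater than $t$. On $\mathcal B$, fix such an $f$ and draw a second, independent sample of size $n$.

By Chebyshev's inequality, with probability at least $3/4$ the error of $f$ on the second sample exceeds its error on the first by more than $t/2$. On the pooled $2n$ points, the conditional expectation of $F(f)$ is at most $4n^2\Delta_Q(f)$. Hence $F(f)\le16n^2\delta$ with probability at least $3/4$.

Take $\delta'=\sqrt\delta$, so that $d_*(\delta')\le2d_*$, and
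$$V=\lceil C_0(1+2d_*)\rceil+\lceil4n\delta^{1/4}\rceil+1 .$$
Then $16n^2\delta\le\delta'V(V-1)$. Let $H$ be the class of Lemma 6 on the pooled points, and put $\ell_i(h)=\mathbb 1[h_i\ne y_i]$. We have shown that
$$\Pr[\mathcal B]\le2\Pr\Big[\sup_{h\in H}\frac1n\sum_{i=1}^n\big(\ell_{n+i}(h)-\ell_i(h)\big)>\frac t2\Big].$$

The definition of $H$ treats all points symmetrically. We may therefore swap examples $i$ and $n+i$ at random, which multiplies the terms by independent uniform signs.

The VC dimension of $H$ is at most $V'=\min\{V,r+1\}$, because the points lie in an $r$-dimensional subspace. Given the pooled sample, (F2) bounds the expected supremum by $C\sqrt{V'/n}$. By the bounded-differences inequality, the supremum exceeds its mean by $u$ with probability at most $e^{-nu^2/2}$. The choice
$$t=2C\sqrt{V'/n}+2\sqrt{2\log(2/\beta)/n}$$
gives $\Pr[\mathcal B]\le\beta$. Substituting the value of $V$ proves the theorem. ∎

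### B.4. Proof of Theorem 4

*Upper bounds.* Given $n$ labeled points and a test point, the learner puts the $n+1$ inputs in random order, forms a class $H$ on them, and predicts by (F3). If $H$ has VC dimension at most $V$, exchangeability bounds the expected error by
$$\frac V{n+1}+\Pr[\text{the true labeling is not in }H].\tag{7}$$
Taking $H$ to be all linear labelings gives $V=r+1$. So $O(r/\varepsilon)$ labels suffice in both parts.

For part (i), we may instead take $H$ from Lemma 6, with $\delta'=\delta^{1/4}$ and $V=\lceil C_0(1+4d_*)\rceil+1$. For the true classifier, $\mathbb EF(f)\le n(n+1)\delta$. Choose $n+1=\lceil2V/\varepsilon\rceil\le3V/\varepsilon$. By Markov's inequality, (7) is at most
$$\frac\varepsilon2+\frac{n(n+1)\,\delta^{3/4}}{V(V-1)}\le\frac\varepsilon2+\frac{18\,\delta^{3/4}}{\varepsilon^2}.$$
If $\delta\le c\varepsilon^4$ with $c$ small, this is at most $\varepsilon$, and $\delta'\le\delta_0$ as Lemma 6 requires. So $O(d_*/\varepsilon)$ labels also suffice.

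*Lower bounds.* For part (i), let $N=\lfloor d_*/134\rfloor$. The assumption $d_*\ge Cp^{-2}$ gives $p^{-2}\le N\le d/64$. By (1), the error bound in Theorem 2(i) is at most $\delta$. Keep $K=\min\{r,N\}\ge2$ of the points from that theorem. For part (ii), use the $K=r$ points of Theorem 2(ii).

In both cases, every distribution on the $K$ points and every labeling of them give a task in the family. In all these tasks, Linear- and Geometric-Mixup never change a label.

Give mass $1-8\varepsilon$ to one point and mass $8\varepsilon/(K-1)$ to each of the others. Reveal this distribution to the learner, and draw the labeling uniformly at random. If $n\le(K-1)/(16\varepsilon)$, each of the latter $K-1$ points is absent from the sample with probability at least $1/2$. When it is absent, the learner errs on it with probability $1/2$.

The expected error, averaged over labelings, is therefore at least $2\varepsilon$. So the learner fails on some labeling, and $\Omega(K/\varepsilon)$ labels are necessary. ∎
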